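\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Convergence Proof for\\
Iterative Thresholding Pursuit with Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative thresholding pursuit with continuation (ITP-C) is a method for
$\ell_{1-2}$-regularized sparse recovery. Wu, Dong, and Yin proved that its
iterates have finite length and converge to a critical point, using the
Kurdyka--\L{}ojasiewicz theorem for nonsmooth semi-algebraic functions. We give
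a short proof, under the same hypotheses, that needs only linear algebra,
calculus, and the Bolzano--Weierstrass theorem. On a fixed sign pattern, the
objective is a quadratic minus a multiple of the Euclidean norm, and we prove a
gradient inequality for such functions directly. The argument also gives the
rates $O(k^{-2})$ for the objective values and $O(k^{-1/2})$ for the iterates.
\end{abstract}

\section{Introduction}

In sparse recovery, a vector $x\in\R^n$ with few nonzero entries is estimated
from measurements $b=Ax+\epsilon$, where $A\in\R^{m\times n}$ and $\epsilon$ is
noise. A common nonconvex formulation \cite{YLHX} is the $\ell_{1-2}$ model
\begin{equation}\label{eq:model}
  \min_{x\in\R^n}\ F(x):=\tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2),
  \qquad \lambda>0.
\end{equation}
The proximal mapping of this penalty has a closed form \cite{LP,LY}, which
leads to inexpensive thresholding iterations. Hu, Wang, and Yang \cite{HWY}
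analyzed such iterations with a decreasing regularization parameter under the
restricted isometry property. The ITP-C method of Wu, Dong, and Yin \cite{WDY}
adds a least-squares refit on the current support, which is kept only if it
lowers the objective. Their main result \cite[Theorem~4.8]{WDY} says that, for
coercive $F$ and any step size in $(0,1/\|A\|_2^2)$, the iterates have finite
length and converge to a critical point of $F$.

The difficult part is the convergence of the whole sequence, because critical
points may be degenerate or nonisolated. In \cite{WDY}, as in earlier work on
\eqref{eq:model} such as \cite{WCP}, this part rests on the
Kurdyka--\L{}ojasiewicz (K\L{}) property. The proof in \cite{WDY} invokes the
K\L{} theorem for nonsmooth semi-algebraic functions \cite{BDLS}, makes the
inequality uniform over the accumulation set \cite{BST}, and follows the descent
argument of \cite{ABS}. Quoting the convergence theorem of \cite{ABS} would
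shorten the text, but the difficulty would still lie in the same theorem of real
algebraic geometry.

We show that this machinery can be replaced by one elementary estimate. On each
sign pattern, $F$ has the form $g(y)=q(y)-\lambda\|y\|_2$ with $q$ quadratic.
Near the critical points $a$ that matter, we prove
\begin{equation}\label{eq:intro}
  |g(y)-g(a)|^3=O(\|\nabla g(y)\|_2^4).
\end{equation}
It follows that the objective gap is $O(k^{-2})$, and the Cauchy--Schwarz
inequality then gives finite length. The proof uses no semi-algebraic geometry,
desingularizing function, uniformized K\L{} lemma, or subdifferential calculus.
The stationarity of accumulation points no longer needs a separate theorem, and
the sign pattern need not stabilize. Every step is proved below; references
serve only for attribution.

Several ideas come from earlier work. The descent estimate and the finiteness of
the number of accepted refits are due to \cite{WDY}, and the surrogate form of
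thresholding goes back to \cite{DDD}. Deducing finite length from a gradient
inequality such as \eqref{eq:intro} is \L{}ojasiewicz's idea, and the passage
from an explicit exponent to rates is standard \cite{AB}. The results closest to
\eqref{eq:intro} give the same exponent $3/4$ for constrained problems:
quadratics on spheres \cite{GLCY}, quadratics at their global minimizers on balls
and quadrics \cite{JL,WX}, and piecewise linear-quadratic functions on spheres
\cite{CPQ}. We borrow from this literature the splitting along the kernel of a
shifted Hessian, and the reduction to finitely many pieces appears in
\cite{LiP,CPQ}. For \eqref{eq:model}, the exponent $1/2$ is known under
additional conditions \cite{LMY}. What keeps our argument short is the product
estimate \eqref{eq:product}, which makes a classification of critical points
unnecessary.

Section~\ref{sec:prelim} proves the gradient inequality and verifies the
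thresholding formula. Section~\ref{sec:alg} states the algorithm,
Section~\ref{sec:conv} proves the convergence theorem, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

From now on, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, and
\[
  R(x):=\|x\|_1-\|x\|\ge0 .
\]
For $T\subseteq\{1,\dots,n\}$, we write $x_T$ and $A_T$ for the corresponding
entries and columns, and we identify $\R^T$ with the vectors that vanish outside
$T$. The coordinate vectors are $e_j$, and a dagger denotes the Moore--Penrose
inverse. Constants in $O(\cdot)$ may depend on the data and on the limit point,
but not on the variable or the iteration index.

\begin{definition}[\cite{RW}]\label{def:crit}
A point $x^*$ is \emph{critical} for $F$ if $0\in\partial F(x^*)$, where
$\partial F$ is the limiting subdifferential.
\end{definition}

By definition, $\partial F$ contains the Fr\'echet subdifferential. Hence $x^*$
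is critical whenever $F(x)\ge F(x^*)-o(\|x-x^*\|)$ as $x\to x^*$. Nothing else
about subdifferentials will be needed.

\subsection{A gradient inequality}

The following lemma takes the place of the K\L{} theorem. We bound the gap
$g(y)-g(a)$ in two ways and multiply the bounds.

\begin{lemma}\label{lem:key}
Let $g(y)=q(y)-\lambda\|y\|$, where $\lambda>0$ and $q$ is a quadratic polynomial
on $\R^N$ with Hessian $Q$. If $Qa\ne0$ and $\nabla g(a)=0$, then
\[
  |g(y)-g(a)|^3=O(\|\nabla g(y)\|^4)\qquad\text{as }y\to a .
\]
\end{lemma}

\begin{proof}
Replacing $g$ by $y\mapsto g(\|a\|y)/(\lambda\|a\|)$, we may assume that
$\lambda=\|a\|=1$. Then $\nabla q(a)=a$. Put
\[
  H=Q-I,\quad d=y-a,\quad s=\|y\|-1,\quad w=\nabla g(y),\quad
  \Delta=g(y)-g(a),
\]
and note that $|s|\le\|d\|$. Expanding $\|a+d\|^2=(1+s)^2$ gives
\begin{equation}\label{eq:norm}
  2(s-\ip{a}{d})=\|d\|^2-s^2 .
\end{equation}
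Since $\Delta=\ip{a}{d}+\frac12\ip{d}{Qd}-s$ and $w=a+Qd-y/\|y\|$, we obtain
\begin{align}
  2\Delta&=\ip{d}{Hd}+s^2,\label{eq:value}\\
  w&=Hd+s\,y/\|y\|.\label{eq:grad}
\end{align}

We claim that
\begin{equation}\label{eq:product}
  |s|\,\|d\|=O(\|w\|).
\end{equation}
If not, then $s\ne0$ and $w=o(|s|\,\|d\|)$ along some sequence $y\to a$. Let $P$
be the orthogonal projector onto $\ker H$. Applying $P$ to \eqref{eq:grad} gives
$Py=o(\|d\|)$. Hence $Pa=\lim Py=0$ and $Pd=o(\|d\|)$. Equation \eqref{eq:grad}
also gives $Hd=O(|s|)$, so
\[
  d=Pd+H^\dagger Hd=o(\|d\|)+O(|s|).
\]
Thus $d=O(|s|)$ and $w=o(s^2)$. Pass to a subsequence on which $d/s\to u$.
Dividing \eqref{eq:norm} and \eqref{eq:grad} by $s$ yields $\ip{a}{u}=1$ and
$Hu=-a$. The inner product of \eqref{eq:grad} with $u$ is therefore
\[
  \ip{u}{w}=-\ip{a}{d}+\frac{s(1+\ip{u}{d})}{1+s}
  =\frac{\|d\|^2-s^2}{2}+\frac{s(\ip{u}{d}-s)}{1+s},
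\]
where the second equality uses \eqref{eq:norm}. Divide by $s^2$ and take the
limit to get $0=\frac32(\|u\|^2-1)$. So $u$ and $a$ are unit vectors with
$\ip{a}{u}=1$, which means $u=a$. But then $Qa=Ha+a=0$, a contradiction. This
proves \eqref{eq:product}.

By \eqref{eq:norm}, $\ip{d}{y/\|y\|}=\ip{d}{a}+O(\|d\|^2)=s+O(\|d\|^2)$.
Substituting \eqref{eq:grad} into \eqref{eq:value} and using \eqref{eq:product},
we get the first bound,
\[
  2\Delta=\ip{d}{w}+O(|s|\,\|d\|^2)=O(\|w\|\,\|d\|).
\]
The same two identities give the second bound,
\[
  2\Delta=\ip{Hd}{H^\dagger Hd}+s^2=O(\|w\|^2+s^2).
\]
Multiply the square of the first by the second and use \eqref{eq:product} again:
\[
  |\Delta|^3=O\bigl(\|w\|^4\|d\|^2+\|w\|^2s^2\|d\|^2\bigr)=O(\|w\|^4).\qedhere
\]
\end{proof}

\subsection{The thresholding step}

For $\tau>0$, let $\mathcal S_\tau(z)_i=\operatorname{sign}(z_i)(|z_i|-\tau)_+$.
With $j$ the first index such that $|z_j|=\|z\|_\infty$, define
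\begin{equation}\label{eq:thr}
  \mathcal T_\tau(z)=
  \begin{cases}
    \bigl(1+\tau/\|\mathcal S_\tau(z)\|\bigr)\mathcal S_\tau(z),
      &\mathcal S_\tau(z)\ne0,\\
    z_je_j,&\mathcal S_\tau(z)=0.
  \end{cases}
\end{equation}
This is a known selection of the proximal mapping. We include its verification
in polar coordinates for completeness.

\begin{lemma}[\cite{LP,LY}]\label{lem:prox}
The point $\mathcal T_\tau(z)$ minimizes $\frac12\|x-z\|^2+\tau R(x)$ over $\R^n$.
\end{lemma}

\begin{proof}
For $x=tu$ with $t\ge0$ and $\|u\|=1$, the function equals
$\frac12\|z\|^2+\frac12t^2-t\beta(u)$, where
\[
  \beta(u)=\tau+\ip{z}{u}-\tau\|u\|_1\le\tau+\sum_i(|z_i|-\tau)|u_i| .
\]
If $\mathcal S_\tau(z)\ne0$, then $\beta(u)\le\tau+\|\mathcal S_\tau(z)\|$, with
equality at $u=\mathcal S_\tau(z)/\|\mathcal S_\tau(z)\|$. Otherwise
$\|z\|_\infty\le\tau$, and $\|u\|_1\ge1$ gives $\beta(u)\le|z_j|$, with equality
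at $u=e_j$ or $u=-e_j$. For this maximizing $u$, the best choice of $t$ is
$\beta(u)\ge0$, which gives \eqref{eq:thr}.
\end{proof}

\section{The ITP-C algorithm}\label{sec:alg}

We now state the method of \cite{WDY}, run without a stopping rule. Our $\lambda$
and $F$ are called $\lambda_{\rm tar}$ and $F_{\rm tar}$ there. Given
$\lambda_0\ge\lambda$ and $\gamma\in(0,1)$, put
\[
  \lambda_k=\max\{\lambda_0\gamma^k,\lambda\},\qquad
  F_k(x)=\tfrac12\|Ax-b\|^2+\lambda_kR(x).
\]
Then $0\le F\le F_{k+1}\le F_k$, and $F_k=F$ for all large $k$.

\begin{algo}[ITP-C \cite{WDY}]\label{alg}
Fix $v\in(0,1/\|A\|^2)$ and set $x^0=0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Compute $z^k=x^k-vA^\top(Ax^k-b)$ and
  $h^{k+1}=\mathcal T_{v\lambda_k}(z^k)$.
\item Let $T=\operatorname{supp}(h^{k+1})$. If $|T|<m$, let $x_p^{k+1}$ equal
  $A_T^\dagger b$ on $T$ and zero elsewhere. Otherwise let $x_p^{k+1}=h^{k+1}$.
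\item If $F_k(x_p^{k+1})<F_k(h^{k+1})$, \emph{accept} the refit and set
  $x^{k+1}=x_p^{k+1}$. Otherwise set $x^{k+1}=h^{k+1}$.
\end{enumerate}
\end{algo}

The matrix $M=v^{-1}I-A^\top A$ is positive definite; write
$\|x\|_M^2=\ip{x}{Mx}$. The functions
$\frac12\|Ax-b\|^2+\frac12\|x-x^k\|_M^2$ and $\frac1{2v}\|x-z^k\|^2$ of $x$
differ by a constant. Hence Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:sur}
  F_k(h^{k+1})+\tfrac12\|h^{k+1}-x^k\|_M^2\le F_k(x)+\tfrac12\|x-x^k\|_M^2
  \qquad\text{for all }x\in\R^n .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

The single inequality \eqref{eq:sur} will supply descent, a gradient bound on
each sign pattern, and the criticality of the limit.

\subsection{Sufficient decrease and finite acceptance}

Take $x=x^k$ in \eqref{eq:sur} and put $c_0=\frac12(v^{-1}-\|A\|^2)>0$. Then
\begin{equation}\label{eq:descent}
  F_{k+1}(x^{k+1})\le F_k(x^{k+1})\le F_k(h^{k+1})
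  \le F_k(x^k)-c_0\|h^{k+1}-x^k\|^2 .
\end{equation}
So $F_k(x^k)$ decreases to a limit $\zeta\ge0$.

\begin{proposition}[\cite{WDY}]\label{prop:finite}
There is $K\ge1$ such that $F_k=F$ and $x^{k+1}=h^{k+1}$ for all $k\ge K$.
\end{proposition}

\begin{proof}
The middle inequality of \eqref{eq:descent} is strict at each acceptance. Once
$F_k=F$, the accepted refits thus have strictly decreasing values of $F$ and are
distinct. Each is determined by a subset of $\{1,\dots,n\}$, so there are
finitely many of them.
\end{proof}

Write $\Delta_k=F(x^k)-\zeta$ and $\delta_k=\|x^{k+1}-x^k\|$. For $k\ge K$, we
have $\Delta_k\ge0$ and
\begin{equation}\label{eq:tail}
  c_0\delta_k^2\le\Delta_k-\Delta_{k+1}.
\end{equation}
In particular, $\delta_k\to0$.

\subsection{Global convergence}

It remains to apply Lemma~\ref{lem:key} along the iterates and to sum the steps.
The next statement is \cite[Theorem~4.8]{WDY}, with rates added.

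\begin{theorem}\label{thm:main}
Let $F$ be coercive and $v\in(0,1/\|A\|^2)$. Then the iterates of
Algorithm~\ref{alg} satisfy
\[
  \sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty
\]
and converge to a critical point $x^*$ of $F$. Moreover,
$F(x^k)-F(x^*)=O(k^{-2})$ and $\|x^k-x^*\|=O(k^{-1/2})$.
\end{theorem}

\begin{proof}
If $A^\top b=0$, every iterate is $0$, which is a global minimizer of $F$.
Assume therefore that $A^\top b\ne0$. Then $h^1\ne0$ by \eqref{eq:thr}, so
\eqref{eq:descent} gives $\zeta<F_0(0)=\frac12\|b\|^2$. The iterates are bounded
because $F(x^k)\le F_0(0)$ and $F$ is coercive.

We first show that
\begin{equation}\label{eq:gap}
  \Delta_{k+1}^3=O(\delta_k^4)\qquad\text{as }k\to\infty .
\end{equation}
If not, then $\Delta_{k+1}>0$ and $\delta_k^4/\Delta_{k+1}^3\to0$ along a
subsequence of indices $k\ge K$. Refine it so that the points $x^{k+1}$ converge
to some $a$ and share one sign vector $\sigma\in\{-1,0,1\}^n$, with support $T$.
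Since $F(a)=\zeta<\frac12\|b\|^2$, we have $Aa\ne0$. On $\R^T$, define
\[
  g(y)=\tfrac12\|A_Ty-b\|^2+\lambda\ip{\sigma_T}{y}-\lambda\|y\| .
\]
Then $g=F$ on the orthant $\{y\in\R^T:\sigma_iy_i\ge0\text{ for }i\in T\}$. This
orthant contains $a$, and its interior in $\R^T$ contains the points $x^{k+1}$ of
the subsequence. The first-order condition on $\R^T$ for the minimum in
\eqref{eq:sur} is therefore
\[
  \nabla g(x^{k+1})=-\bigl(M(x^{k+1}-x^k)\bigr)_T=O(\delta_k).
\]
As $a\ne0$, passing to the limit gives $\nabla g(a)=0$. Also
$A_T^\top A_Ta\ne0$, since $Aa\ne0$. Lemma~\ref{lem:key} now yields
$\Delta_{k+1}^3=(g(x^{k+1})-g(a))^3=O(\delta_k^4)$ along the subsequence. This
contradiction proves \eqref{eq:gap}.

By \eqref{eq:tail} and \eqref{eq:gap}, after enlarging $K$, there is $c>0$ with
\[
  \Delta_{k+1}+c\,\Delta_{k+1}^{3/2}\le\Delta_k\qquad(k\ge K).
\]
Choose $B\ge K^2\Delta_K$ with $c\sqrt B\ge6$. Then $\Delta_k\le B/k^2$ for all
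$k\ge K$ by induction, because $\Delta_{k+1}>B/(k+1)^2$ would force
$\Delta_k>B(k+7)/(k+1)^3\ge B/k^2$. The Cauchy--Schwarz inequality and
\eqref{eq:tail} now give
\[
  \sum_{j=k}^{2k-1}\delta_j\le\sqrt{k\Delta_k/c_0}\le\sqrt{B/c_0}\;k^{-1/2}
  \qquad(k\ge K).
\]
Adding these bounds for $k,2k,4k,\dots$, we obtain
$\sum_{j\ge k}\delta_j=O(k^{-1/2})$. So the sequence has finite length and
converges to a point $x^*$ with $F(x^*)=\zeta$, at the stated rates.

Finally, let $k\to\infty$ in \eqref{eq:sur}. This gives
$F(x)\ge F(x^*)-\frac12\|x-x^*\|_M^2$ for all $x$, so $x^*$ is critical.
\end{proof}

\begin{remark}
The choice $x^0=0$ is part of the algorithm in \cite{WDY}, but the theorem holds
for any starting point. The only addition is the case $Aa=0$ in the proof of
\eqref{eq:gap}. In that case, the limit of \eqref{eq:sur} along the subsequence
is $F(x)\ge F(a)-\frac12\|x-a\|_M^2$. Taking $x=(1-t)a$ with $t\downarrow0$ gives
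$R(a)=0$. Thus $F$ is constant on $\R a$, and coercivity forces $a=0$. Taking
$x=\pm te_i$ then gives $A^\top b=0$, so that
$F(x)-\zeta=\frac12\|Ax\|^2+\lambda R(x)$. By coercivity, this function is
positive on the unit sphere, and scaling gives $\|x^{k+1}\|^2=O(\Delta_{k+1})$
along the subsequence. The first-order condition for \eqref{eq:sur} on the ray
through $x^{k+1}$ yields
\[
  \Delta_{k+1}\le\|Ax^{k+1}\|^2+\lambda R(x^{k+1})
  =\ip{x^{k+1}}{M(x^k-x^{k+1})}=O(\Delta_{k+1}^{1/2}\delta_k).
\]
Hence $\Delta_{k+1}=O(\delta_k^2)$, which again contradicts the choice of the
subsequence.
\end{remark}

\section{Conclusion}\label{sec:concl}

The global convergence theorem for ITP-C follows from the minimizing property
\eqref{eq:sur}, the finiteness of the set of supports, and an elementary
inequality for a quadratic minus a norm. This proof needs none of the general
K\L{} theory. It also gives convergence rates whose exponents do not depend on
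the dimension, with no restricted isometry or nondegeneracy assumption. The
constants in these rates come from compactness and are not explicit.

\end{document}
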